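# A Half-Space Extragradient Method with Korpelevich's Step Size for Monotone Variational Inequalities with Smooth Conic Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** Censor, Gibali and Reich (2012) replaced both projections of the extragradient method by projections onto a subgradient half-space, and asked whether this two-subgradient extragradient method (TSEGM) converges. The known partial answers need a smooth constraint, and their step sizes are limited by its curvature and by a multiplier bound. We give an affine problem in $\mathbb R^5$ on which the TSEGM fails for all step sizes of small size and small total variation. We then change only the choice of the half-space and recover Korpelevich's theorem. For monotone $L$-Lipschitz operators in Hilbert spaces, and convex conic constraints in $\mathbb R^m$ with Lipschitz derivative and a constraint qualification, the new method converges weakly for every step size in $(0,1/L)$. The feasible set may have corners, and no constant attached to it is used. The averaged iterates have gap and infeasibility $O(1/n)$, and a restarted version converges strongly to the minimum-norm solution. Finally, we consider Lipschitz convex constraints with a Slater point that are known only through an oracle. In infinite dimensions, a deterministic constant-step method with a nondecreasing number $m_n$ of subgradients in iteration $n$ can be guaranteed to converge if and only if $\sum 1/m_n<\infty$.

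## 1 Introduction

Throughout, $H$ is a real Hilbert space, $C\subset H$ is nonempty, closed and convex, and $A:H\to H$ is monotone and $L$-Lipschitz. The variational inequality problem (VIP) asks for $p\in C$ with
$$\langle Ap,z-p\rangle\ge0\qquad\forall z\in C.\tag{1.1}$$
Its solution set is written $VI(C,A)$. The methods considered here share the step
$$y_n=P_{C_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=P_{C_n}(x_n-\lambda_nAy_n),\tag{1.2}$$
and differ in the choice of $C_n\supset C$.

**Algorithm 1.1** (Extragradient Method). Use (1.2) with $C_n=C$ and $\lambda_n=\lambda\in(0,1/L)$.

Korpelevich (1976) proved in Euclidean space that this converges whenever a solution exists. Her step size depends on $A$ alone, but projecting onto $C$ can be expensive. For $C=\{c\le0\}$ with $c$ convex, Censor et al. (2012) proposed the following explicit method and left its convergence open.

**Algorithm 1.2** (TSEGM). Take $\xi_n\in\partial c(x_n)$ and use (1.2) with
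$$C_n=\{z:c(x_n)+\langle\xi_n,z-x_n\rangle\le0\}.$$

Cao and Guo (2020) and Ma and Wang (2022) proved weak convergence of variants of the TSEGM when $c'$ is Lipschitz. Their step sizes depend on the Lipschitz constant of $c'$ and on a Lagrange multiplier. Alakoya and Mewomo (2024) dispensed with knowledge of the Lipschitz constants and obtained strong convergence to the minimum-norm solution. They still need a known $K$ with $\|Ax\|\le K\|c'(x)\|$ on $\partial C$, and their step size carries a factor smaller than $\sqrt{1+K^2}-K$. So the geometry of $C$ shortens the step. Moreover, a single smooth constraint with a Slater point cannot describe a set with corners, such as an orthant.

Other methods handle several constraints. Zhang et al. (2024) solve quadratic programs over linearized constraints and obtain the rate $O(n^{-1/2})$. The constant-step extragradient variant of Yao et al. (2026) has gap $O(1/n)$, but its bound on infeasibility does not tend to zero. Boob et al. (2023) and Wu et al. (2026) obtain $O(1/n)$ for both quantities at averaged points on compact domains, with steps that depend on the constraints. Wu et al. need fewer constraint gradients than we do, but they use nested line searches, and their feasibility guarantee requires a parameter exceeding the multiplier norm.

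This leaves the following question.

*Can (1.2) be run on one explicit half-space, with Korpelevich's step size, however curved or cornered the feasible set is?*

We answer it as follows.

1. **Yes, for smooth conic constraints** (Theorem 4.5). Under Assumption 3.1, which covers finite systems of smooth convex inequalities with a Slater point and all polyhedra, the whole sequence converges weakly for every $\lambda\in(0,1/L)$. A self-adaptive step that does not use $L$ is also allowed. Restarts give the minimum-norm solution (Theorem 4.6).
2. **Not with the half-space of Algorithm 1.2** (Theorem 5.1). One affine problem defeats all sufficiently small constant steps, decreasing steps, and self-adaptive steps with small total increase.
3. **Not with boundedly many subgradients of a general constraint in infinite dimensions** (Theorem 5.2). We determine exactly which nondecreasing subgradient budgets suffice for deterministic methods.

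Our half-space combines the linearized constraints with weights equal to their accumulated violations. Put $S=\sum_{k\le n}\|x_k-y_k\|^2$. For affine constraints this choice keeps the accumulated violation of order $\sqrt S$, while (1.2) dissipates a multiple of $S$. The dissipation therefore dominates whatever the multiplier is. Curvature is handled by linearizing at a moving average whose memory grows with $S$.

Several ingredients have earlier sources. Ermoliev et al. (1997) aggregate constraints by their current violations. Our weight update is predictive regret matching$^+$ (Farina et al. 2021), which descends from Blackwell (1956) and is related to the virtual queues of Yu and Neely (2017). Linearizing at an average comes from accelerated methods (Chen et al. 2017; Wu et al. 2026), and adapting to a sum of squares goes back to Duchi et al. (2011).

Section 2 collects tools. Section 3 states the method and Section 4 proves its convergence. Section 5 contains the counterexamples and an application, and Section 6 concludes.

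## 2 Preliminaries

Let $Q\subset\mathbb R^m$ be a closed convex cone with polar $Q^\circ$, and write $[s]_+=P_Qs$. By Moreau's decomposition, $s-[s]_+$ lies in $Q^\circ$ and is orthogonal to $[s]_+$. Hence
$$\langle\eta,s\rangle\le\langle\eta,[s]_+\rangle\ \ (\eta\in Q),\qquad \|[s]_+\|=\operatorname{dist}(s,Q^\circ)=\max_{e\in Q,\ \|e\|\le1}\langle e,s\rangle.\tag{2.1}$$
For a real number $a$ we write $a^+=\max\{a,0\}$.

**Lemma 2.1.** *If $q,a,b\in\mathbb R^m$ and $\pi=[q+a]_+$, then*
$$\|[q+b]_+\|^2\le\|q\|^2-\|\pi-q\|^2+2\langle\pi,b\rangle+\|b-a\|^2.$$

*Proof.* Since $q+a-\pi\in Q^\circ$, (2.1) gives $\|[q+b]_+\|\le\|\pi+b-a\|$. Square this and use $\langle\pi,a\rangle=\langle\pi,\pi-q\rangle$. ∎

The next three lemmas are standard; see Bauschke and Combettes (2017).

**Lemma 2.2.** *If $f:H\to\mathbb R$ is convex and $f'$ is $\Lambda$-Lipschitz with $\Lambda>0$, then*
$$\tfrac1{2\Lambda}\|f'(x)-f'(y)\|^2\le f(x)-f(y)-\langle f'(y),x-y\rangle\le\tfrac\Lambda2\|x-y\|^2.$$

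**Lemma 2.3** (Minty). *A point $p\in C$ solves (1.1) if and only if $\langle Az,p-z\rangle\le0$ for all $z\in C$.*

**Lemma 2.4.** *Let $\{a_n\}$ be bounded below and $a_{n+1}\le a_n-b_n+e_n$, where $b_n,e_n\ge0$ and $\sum e_n<\infty$. Then $\{a_n\}$ converges and $\sum b_n<\infty$.*

We also need the usual extragradient estimate.

**Lemma 2.5.** *If $C_n$ is closed and convex and (1.2) holds, then for $z\in C_n$,*
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_n-y_n\|^2+\lambda_n^2\|Ax_n-Ay_n\|^2-2\lambda_n\langle Az,y_n-z\rangle.$$

*Proof.* The second projection gives
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\|x_n-x_{n+1}\|^2-2\lambda_n\langle Ay_n,x_{n+1}-z\rangle.$$
The first gives
$$\|x_n-x_{n+1}\|^2\ge\|x_n-y_n\|^2+\|x_{n+1}-y_n\|^2-2\lambda_n\langle Ax_n,x_{n+1}-y_n\rangle.$$
Combine these, apply Young's inequality to $2\lambda_n\langle Ax_n-Ay_n,x_{n+1}-y_n\rangle$, and use monotonicity. ∎

## 3 Proposed Method

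**Assumption 3.1.**

1. The feasible set is
$$C=\{x\in H:\langle\pi,g(x)\rangle\le0\ \ \forall\pi\in Q\}.$$
Here $Q\subset\mathbb R^m$ is a closed convex cone, $g:H\to\mathbb R^m$ has an $L_1$-Lipschitz derivative ($L_1>0$), and $\langle\pi,g(\cdot)\rangle$ is convex for each $\pi\in Q$.
2. Whenever $a\in H$ and $p$ minimizes $\langle a,\cdot\rangle$ over $C$, there is $\eta\in Q$ with $\langle a,z-p\rangle+\langle\eta,g(z)\rangle\ge0$ for all $z\in H$.
3. $A$ is monotone and $L$-Lipschitz, and $VI(C,A)\ne\emptyset$.
4. $\delta\in(0,1)$, $\phi_n\ge0$ and $\sum\phi_n<\infty$.

The choice $Q=\mathbb R^m_+$ gives the system $g_1\le0,\dots,g_m\le0$. Other cones give affine equations, norm bounds and matrix inequalities. Condition 2 is the Lagrange multiplier rule. It holds if $g$ is affine and $Q$ is polyhedral, by Farkas' lemma. It also holds under Slater's condition, namely that some $x^\circ$ satisfies $\langle\pi,g(x^\circ)\rangle<0$ for all $\pi\in Q\setminus\{0\}$ (Luenberger 1969, Section 8.3).

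We call $\eta\in Q$ a *multiplier* of $p\in VI(C,A)$ if
$$\Gamma(z):=\langle Ap,z-p\rangle+\langle\eta,g(z)\rangle\ge0\qquad\forall z\in H.\tag{3.1}$$
By condition 2, every solution has one.

**Algorithm 3.2.**

**Step 0.** Choose $x_1\in H$ and $\lambda_1>0$. Put $w_0=x_1$, $q_0=0$, $t_1=1$ and $n=1$.

**Step 1.** Form
$$v_n=w_{n-1}+\frac{x_n-w_{n-1}}{t_n},\qquad \ell_n(z)=g(v_n)+g'(v_n)(z-v_n),\qquad \pi_n=[q_{n-1}+\ell_n(x_n)]_+.$$

**Step 2.** With $C_n=\{z:\langle\pi_n,\ell_n(z)\rangle\le0\}$, compute
$$y_n=P_{C_n}(x_n-\lambda_nAx_n),\qquad x_{n+1}=P_{C_n}(x_n-\lambda_nAy_n).$$

**Step 3.** With $d_n=\|x_n-y_n\|$, update
$$q_n=[q_{n-1}+\ell_n(y_n)]_+,\qquad w_n=w_{n-1}+\frac{y_n-w_{n-1}}{t_n},\qquad t_{n+1}=t_n+\min\{1,d_n^2\}.$$

**Step 4.** Put
$$\lambda_{n+1}=\min\Big\{\frac{\delta d_n}{\|Ax_n-Ay_n\|},\ \lambda_n+\phi_n\Big\},$$
reading the quotient as $+\infty$ if $Ax_n=Ay_n$. Increase $n$ by one and repeat from Step 1.

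**Remark 3.3.**

- Convexity gives $C\subset C_n$. Thus $C_n$ is a half-space or all of $H$, and Step 2 is explicit. For $Q=\mathbb R^m_+$, the map $[\cdot]_+$ is the componentwise positive part.
- Step 4 is the rule of Alakoya and Mewomo (2024) with the constraint term removed and with any $\delta<1$. Taking $\phi_n=0$, $\lambda_1=\lambda<1/L$ and $\delta=\lambda L$ gives the constant step $\lambda$.
- The method uses neither $L_1$, nor a bound on $g'$, nor a multiplier bound. Multiplying $g$ by a positive number leaves $x_n$ and $y_n$ unchanged.

Define the computable residual
$$r_n=Ay_n-Ax_n+(x_n-y_n)/\lambda_n.$$

**Algorithm 3.4** (Restarted version). Choose $p_0\in H$ and $\alpha_j\in(0,1]$ with $\alpha_j\to0$. For $j=1,2,\dots$, run Algorithm 3.2 from $p_{j-1}$ with $A+\alpha_jI$ in place of $A$. Stop when $\|r_n\|+\|[g(y_n)]_+\|\le\alpha_j^2$, and put $p_j=y_n$.

## 4 Convergence Analysis

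Assumption 3.1 is in force in this section. Replacing $\mathbb R^m$ by the span of $Q$, and $g$ by its projection onto that span, changes neither $C$ nor the iterates. We may therefore assume that $Q$ contains a basis of $\mathbb R^m$.

**Lemma 4.1.** *The steps $\lambda_n$ converge to some $\lambda>0$. With $\gamma_n=1/(2\lambda_n)$, the numbers $\beta_n=|\gamma_{n+1}-\gamma_n|$ are summable. There are numbers $\kappa_n$ with a positive limit such that, for $z\in C$,*
$$\langle Az,y_n-z\rangle+\kappa_nd_n^2\le\gamma_n\|x_n-z\|^2-\gamma_{n+1}\|x_{n+1}-z\|^2+\beta_n\|x_{n+1}-z\|^2.\tag{4.1}$$

*Proof.* Step 4 gives $\lambda_n\ge\min\{\lambda_1,\delta/L\}$, and the positive increments of $\{\lambda_n\}$ are summable. So $\{\lambda_n\}$ and $\{\gamma_n\}$ have bounded variation. Also $\|Ax_n-Ay_n\|\le\delta d_n/\lambda_{n+1}$. Lemma 2.5 now yields (4.1) with $\kappa_n=\gamma_n(1-\delta^2\lambda_n^2/\lambda_{n+1}^2)$. ∎

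**Lemma 4.2.** *For $n\ge1$,*
$$\|q_n\|^2\le\|q_{n-1}\|^2-\|\pi_n-q_{n-1}\|^2+\|g'(v_n)\|^2d_n^2.\tag{4.2}$$
*If $\eta\in Q$ and $f=\langle\eta,g\rangle$, then*
$$t_nf(w_n)-\langle\eta,q_n\rangle\le(t_n-1)f(w_{n-1})-\langle\eta,q_{n-1}\rangle+\frac{L_1\|\eta\|}{2t_n}d_n^2.\tag{4.3}$$
*If $\eta$ is a multiplier of $p\in VI(C,A)$ and*
$$V_n=\gamma_{n+1}\|x_{n+1}-p\|^2+t_n\Gamma(w_n)-\langle\eta,q_n\rangle,$$
*then for $n\ge2$,*
$$V_n\le V_{n-1}-\Big(\kappa_n-\frac{L_1\|\eta\|}{2t_n}\Big)d_n^2-(1+t_{n-1}-t_n)\Gamma(w_{n-1})+\beta_n\|x_{n+1}-p\|^2.\tag{4.4}$$

*Proof.* Apply Lemma 2.1 with $q=q_{n-1}$, $a=\ell_n(x_n)$ and $b=\ell_n(y_n)$. Since $y_n\in C_n$, we have $\langle\pi_n,b\rangle\le0$, and (4.2) follows.

Since $w_n-v_n=(y_n-x_n)/t_n$, Lemma 2.2 gives
$$t_nf(w_n)\le(t_n-1)\langle\eta,\ell_n(w_{n-1})\rangle+\langle\eta,\ell_n(y_n)\rangle+\frac{L_1\|\eta\|}{2t_n}d_n^2.$$
Here $\langle\eta,\ell_n(w_{n-1})\rangle\le f(w_{n-1})$ by convexity, and (2.1) gives
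$$\langle\eta,\ell_n(y_n)\rangle\le\langle\eta,q_n-q_{n-1}\rangle.\tag{4.5}$$
This proves (4.3). For (4.4), add (4.3), inequality (4.1) with $z=p$, and the identity
$$t_n\langle Ap,w_n-p\rangle=(t_n-1)\langle Ap,w_{n-1}-p\rangle+\langle Ap,y_n-p\rangle.\qquad∎$$

The quantity $V_n$ need not be nonnegative or decreasing. The next lemma is the main step.

**Lemma 4.3.** *We have $\sum d_n^2<\infty$, and the sequences $\{x_n\}$, $\{q_n\}$ and $\{t_n\}$ are bounded.*

*Proof.* Fix a solution $p$ with multiplier $\eta$. Let $\gamma=\inf\gamma_n>0$ and $\kappa=\frac12\lim\kappa_n$. Take any $k$ so large that $\kappa_n\ge\kappa$ for $n>k$ and $\sum_{n>k}\beta_n\le\gamma/4$. For $N>k$ put
$$R=\max_{k\le n\le N}\|x_{n+1}-p\|,\qquad Z=\max_{k\le n\le N}\|q_n\|,\qquad S=\sum_{n=k+1}^Nd_n^2,\qquad W=R^2+S.$$
Below, $M$ denotes constants independent of $k$ and $N$, while $M_k$ denotes constants independent of $N$.

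*Step 1: a bound on $g'(v_n)$.* Let $e\in Q$ be a unit vector, $f=\langle e,g\rangle$, and $b_n=t_nf(w_n)^+-\langle e,q_n\rangle$. Let $k<n\le N$. If $f(w_n)\le0$, then $b_n\le Z$. Otherwise (4.3) and $0\le t_n-1\le t_{n-1}$ give $b_n\le b_{n-1}+L_1d_n^2/2$. Hence $b_n\le|b_k|+Z+L_1S/2$, and so
$$f(w_n)\le(|b_k|+2Z+L_1S/2)/t_k.$$
The point $w_n$ is a convex combination of $w_k,y_{k+1},\dots,y_n$, so $\|w_n-p\|\le M_k+R+\sqrt S$. The left inequality of Lemma 2.2 now gives
$$\|f'(w_n)-f'(p)\|^2\le M_k+M\Big(R+\sqrt S+\frac{Z+S}{t_k}\Big).$$
Also $\|f'(v_n)-f'(w_n)\|^2\le L_1^2S/t_k^2$. Letting $e$ run through a basis of $\mathbb R^m$, we get
$$\|g'(v_n)\|^2\le M_k+M\Big(R+\sqrt S+\frac{Z+S}{t_k}\Big)\qquad(k<n\le N).$$

*Step 2: a bound on $Z$.* Summing (4.2) gives
$$Z^2\le M_k(1+S)+MS\Big(R+\sqrt S+\frac{Z+S}{t_k}\Big).$$
Use $MSZ/t_k\le Z^2/2+M^2S^2/(2t_k^2)$, $t_k\ge1$ and $S(R+\sqrt S)\le2W^{3/2}$. It follows that
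$$Z\le M_k(1+W)^{3/4}+MS/\sqrt{t_k}.\tag{4.6}$$

*Step 3: a bound on $W$.* Sum (4.4), using $\Gamma\ge0$ and $t_n\le t_{n-1}+1$. For $k\le n\le N$ we obtain
$$\gamma\|x_{n+1}-p\|^2+\kappa\sum_{j=k+1}^nd_j^2\le|V_k|+\|\eta\|Z+\frac{L_1\|\eta\|S}{2t_k}+\frac\gamma4R^2.$$
Add this inequality for an index attaining $R$ to the one for $n=N$. This gives $W\le M_k+M(Z+S/t_k)$, and (4.6) yields
$$W\le M_k(1+W)^{3/4}+MS/\sqrt{t_k}.\tag{4.7}$$

Suppose that $\sum d_n^2=\infty$. Then $t_n\to\infty$, so we can fix $k$ with $M/\sqrt{t_k}\le1/2$. Since $S\le W$, (4.7) becomes $W\le2M_k(1+W)^{3/4}$. This bounds $S$ independently of $N$, a contradiction.

Thus $\sum d_n^2<\infty$ and $\{t_n\}$ is bounded. Now (4.7) bounds $W$, and (4.6) bounds $Z$, independently of $N$. ∎

**Lemma 4.4.**

1. *The sequences $\|x_{n+1}-x_n\|$, $\|y_n-v_n\|$, $\|\pi_n-q_n\|$ and $\|q_n-q_{n-1}\|$ are square summable, and $\|q_n\|$ converges.*
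2. *For every solution $p$ and every multiplier $\eta$ of $p$, the sequence $\frac12\|x_n-p\|^2-\lambda\langle\eta,q_n\rangle$ converges.*

*Proof.* By Lemma 4.3, the sequences $y_n$, $w_n$, $v_n$ and $g'(v_n)$ are bounded. By (4.2) and Lemma 2.4, $\|q_n\|$ converges and $\|\pi_n-q_{n-1}\|$ is square summable. Nonexpansiveness of projections gives
$$\|\pi_n-q_n\|\le\|g'(v_n)\|d_n,\qquad\|x_{n+1}-y_n\|\le\lambda_nLd_n.$$
So $\|\pi_n-q_n\|$, $\|q_n-q_{n-1}\|$, $\|x_{n+1}-x_n\|$ and $\|y_n-y_{n-1}\|$ are square summable. With $\theta=1-1/\sup t_n<1$ we have
$$\|w_n-y_n\|\le\theta\big(\|w_{n-1}-y_{n-1}\|+\|y_n-y_{n-1}\|\big).$$
Hence $\|w_n-y_n\|$ is square summable. Since $\|w_n-v_n\|\le d_n$, part 1 follows.

By Lemma 4.3, $V_n$ is bounded below, and the terms of (4.4) containing $d_n^2$ or $\beta_n$ are absolutely summable. Since $t_n-t_{n-1}\to0$, Lemma 2.4 shows that $V_n$ converges and $\Gamma(w_n)\to0$. Part 2 follows because $t_n$ is bounded, $\gamma_n\to1/(2\lambda)$ and $x_{n+1}-x_n\to0$. ∎

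**Theorem 4.5.** *Under Assumption 3.1, Algorithm 3.2 has the following properties. In particular, they hold for every constant step in $(0,1/L)$.*

1. *$\sum_n\big(\|r_n\|^2+\|[g(y_n)]_+\|^2\big)<\infty$, and $\langle Ay_n,y_n-z\rangle\le\|r_n\|\,\|y_n-z\|$ for all $z\in C$.*
2. *There is a constant $M$, depending on the problem, the parameters and $x_1$, such that $\bar y_n=\frac1n\sum_{k\le n}y_k$ satisfies*
$$\|[g(\bar y_n)]_+\|\le\frac Mn,\qquad\langle Az,\bar y_n-z\rangle\le\frac{M(1+\|z\|^2)}n\quad\forall z\in C.$$
3. *The sequence $\{x_n\}$ converges weakly to a point of $VI(C,A)$.*

*Proof.* By the formula for projection onto a half-space, there is $\mu_n\ge0$ with
$$y_n=x_n-\lambda_n\big(Ax_n+\mu_ng'(v_n)^*\pi_n\big),\qquad\mu_n\langle\pi_n,\ell_n(y_n)\rangle=0.$$
(Take $\mu_n=0$ if $C_n=H$.) Thus $r_n=Ay_n+\mu_ng'(v_n)^*\pi_n$. By monotonicity and convexity, every $z\in H$ satisfies
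$$\begin{aligned}\langle Az,y_n-z\rangle\le\langle Ay_n,y_n-z\rangle&=\langle r_n,y_n-z\rangle+\mu_n\langle\pi_n,\ell_n(z)\rangle\\&\le\langle r_n,y_n-z\rangle+\mu_n\langle\pi_n,g(z)\rangle.\end{aligned}\tag{4.8}$$
For a unit vector $e\in Q$, Lemma 2.2 and (4.5) give
$$\langle e,g(y_n)\rangle\le\langle e,q_n-q_{n-1}\rangle+\tfrac{L_1}2\|y_n-v_n\|^2.\tag{4.9}$$
Since $\|r_n\|\le(L+1/\lambda_n)d_n$, part 1 follows from (4.8), (4.9), (2.1) and Lemmas 4.3 and 4.4. For part 2, sum (4.9) and use the convexity of $\langle e,g\rangle$; then sum (4.1).

We turn to part 3. The functions $\langle e,g\rangle$, $e\in Q$, are weakly lower semicontinuous, so by part 1 every weak cluster point of $\{x_n\}$ lies in $C$. By (4.8) and Lemma 2.3 it solves the VIP.

Let $\bar x$ and $\tilde x$ be two weak cluster points. Refine the corresponding subsequences so that $q_n$ tends to $\bar q$ and $\tilde q$ along them. Lemma 4.4(1) gives $\|\bar q\|=\|\tilde q\|$. Let $\bar\eta$ and $\tilde\eta$ be *any* multipliers of $\bar x$ and $\tilde x$. Subtracting the two sequences in Lemma 4.4(2) shows that $\langle x_n,\bar x-\tilde x\rangle+\lambda\langle\bar\eta-\tilde\eta,q_n\rangle$ converges. Comparing its limits along the two subsequences gives
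$$\|\bar x-\tilde x\|^2+\lambda\langle\bar\eta-\tilde\eta,\bar q-\tilde q\rangle=0.\tag{4.10}$$
If $\bar q=\tilde q$, then $\bar x=\tilde x$. Otherwise, equality of the norms gives
$$\langle\bar q,\bar q-\tilde q\rangle=\langle\tilde q,\tilde q-\bar q\rangle=\tfrac12\|\bar q-\tilde q\|^2>0.\tag{4.11}$$

Along the first subsequence $\pi_n\to\bar q$, and we may assume $\mu_n\to\bar\mu\in[0,\infty]$. If $\bar\mu=\infty$, dividing (4.8) by $\mu_n$ gives $\langle\bar q,g(z)\rangle\ge0$ for all $z$. Then $\bar\eta+\bar q$ is also a multiplier of $\bar x$. Using both multipliers in (4.10) gives $\langle\bar q,\bar q-\tilde q\rangle=0$, contrary to (4.11).

So $\bar\mu<\infty$, and (4.8) gives $\langle Az,\bar x-z\rangle\le\bar\mu\langle\bar q,g(z)\rangle$ for all $z\in H$. Replace $z$ by $\bar x+\theta(z-\bar x)$ with $0<\theta<1$, and use convexity together with $\langle\bar q,g(\bar x)\rangle\le0$. Dividing by $\theta$ and letting $\theta\to0$ shows that $\bar\mu\bar q$ is a multiplier of $\bar x$. In the same way, $\tilde x$ has a multiplier $\tilde\mu\tilde q$ with $\tilde\mu\ge0$. For these multipliers, (4.10) and (4.11) give
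$$\|\bar x-\tilde x\|^2+\tfrac\lambda2(\bar\mu+\tilde\mu)\|\bar q-\tilde q\|^2=0.$$
Hence $\bar x=\tilde x$. The bounded sequence $\{x_n\}$ has one weak cluster point, so it converges weakly. ∎

**Theorem 4.6.** *Under Assumption 3.1, every run in Algorithm 3.4 terminates, and $p_j$ converges strongly to the minimum-norm solution $\hat x=P_{VI(C,A)}(0)$.*

*Proof.* The operator $A+\alpha_jI$ is strongly monotone and Lipschitz, so its VIP is solvable. Theorem 4.5(1) gives termination. With monotonicity it also gives
$$\langle Az,p_j-z\rangle+\alpha_j\langle p_j,p_j-z\rangle\le\alpha_j^2\|p_j-z\|\qquad\forall z\in C.\tag{4.12}$$
If $\eta$ is a multiplier of $\hat x$, then (3.1) and (2.1) give $\langle A\hat x,p_j-\hat x\rangle\ge-\|\eta\|\alpha_j^2$. Taking $z=\hat x$ in (4.12), we obtain
$$\|p_j-\hat x\|^2\le\langle\hat x,\hat x-p_j\rangle+\alpha_j\big(\|p_j-\hat x\|+\|\eta\|\big).\tag{4.13}$$
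So $\{p_j\}$ is bounded. Its weak cluster points lie in $C$ by the stopping test, and solve the VIP by (4.12) and Lemma 2.3. Therefore $\limsup\langle\hat x,\hat x-p_j\rangle\le0$, and (4.13) gives $p_j\to\hat x$. ∎

## 5 Examples

### 5.1 Failure of the original half-space

Write points of $\mathbb R^5$ as $x=(s^1,s^2,s^3,a,b)$, and let
$$c(x)=\max\{s^1,s^2,s^3\},\qquad Ax=(-2-a,\,-1,\,-1,\,s^1+20b,\,-20a).\tag{5.1}$$
The linear part of $A$ is skew, so $A$ is monotone. The last component forces $a=0$ at a solution, the first three then force $s=0$, and the fourth forces $b=0$. Thus $VI(C,A)=\{0\}$. As subgradient we take the coordinate vector of the first maximal $s^i$.

**Theorem 5.1.** *Let $\rho=1/2000$ and $x_1=(0,0,0,\rho,0)$. There is $\tau>0$ with the following property. If positive steps satisfy $\lambda_{n+1}\le\lambda_n+\phi_n$, where $\phi_n\ge0$ and $\lambda_1+\sum\phi_n\le\tau$, then Algorithm 1.2 applied to (5.1) satisfies $\|x_n\|\ge\rho/4$ for all $n$.*

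*Proof.* We have $\lambda_n\le\tau$ and $\sum|\lambda_{n+1}-\lambda_n|\le2\tau$. All $O$-constants below are absolute, and $\tau$ is taken sufficiently small.

Put $\zeta_n=a_n+ib_n$. Let $y_n^1$ and $a_n'$ be the first and fourth coordinates of $y_n$. The projections do not affect the last two coordinates, so $a_n'=a_n-\lambda_n(s_n^1+20b_n)$ and
$$\zeta_{n+1}=(1+20i\lambda_n-400\lambda_n^2)\zeta_n-\lambda_ny_n^1-20i\lambda_n^2s_n^1.\tag{5.2}$$

*Step 1: the iterations split into cycles.* We show by induction that $|\zeta_n|\le\frac12$, $s_n\ge0$ and $s_n^1\le6\tau$. While this holds, $2+a_n$ and $2+a_n'$ lie in $(1,3)$, and iteration $n$ acts as follows.

- The selected coordinate becomes $0$ in both $y_n$ and $x_{n+1}$.
- An unselected $s^2$ or $s^3$ increases by $\lambda_n$.
- An unselected $s^1$ increases by $\lambda_n(2+a_n)$ in $y_n$ and by $\lambda_n(2+a_n')$ in $x_{n+1}$.

Say that a cycle starts at $n$ if $s^1$ is selected and $\min\{s_n^2,s_n^3\}=0$. This holds for $n=1$. If a cycle starts at $n$, then iteration $n+1$ resets a larger one of $s^2,s^3$ and leaves the other equal to $\lambda_n+\lambda_{n+1}$. So a new cycle starts at $n+2$ exactly when
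$$\lambda_{n+1}(2+a_{n+1}')\ge\lambda_n+\lambda_{n+1}.\tag{5.3}$$
Otherwise iteration $n+2$ leaves $\{s^2,s^3\}=\{0,\lambda_{n+2}\}$ and $s^1>\lambda_{n+2}$, so a new cycle starts at $n+3$.

Thus $s^1$ accumulates at most two increments between resets. This preserves $s^1\le6\tau$ and gives $0\le y_n^1\le3(\lambda_{n-1}+\lambda_n)$, where $\lambda_0=0$. By (5.2),
$$|\zeta_{n+1}|\le(1-100\lambda_n^2)|\zeta_n|+5\lambda_n^2+2\lambda_{n-1}^2.$$
So $|\zeta_n|+2\lambda_{n-1}^2$ does not increase when $|\zeta_n|\ge\frac14$, and otherwise its next value is at most $\frac14+9\tau^2$. This completes the induction.

*Step 2: the change over one cycle.* Consider a cycle of length $k\in\{2,3\}$ starting at $n$. Put $h=\lambda_n$, $\zeta=a+ib=\zeta_n$, and
$$\nu=\sum_{j=n}^{n+k-1}|\lambda_{j+1}-\lambda_j|.$$
For $0\le j<k$ we have $y_{n+j}^1=jh(2+a)+O(\nu+h^2)$. Hence (5.2) gives
$$\zeta_{n+k}=(1+20ih-400h^2)^k\zeta-\tbinom k2h^2(2+a)+O(\nu+\tau h^2).$$
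Since $|1+20ih-400h^2|^{2k}\ge1-1200h^2$, it follows that
$$\tfrac12|\zeta_{n+k}|^2-\tfrac12|\zeta|^2\ge-600h^2|\zeta|^2-\tbinom k2h^2(2+a)a-O(\nu+\tau h^2),$$
$$b_{n+k}-b=20kha+O(\nu+h^2),\qquad a_{n+k}b_{n+k}-ab=20kh(a^2-b^2)+O(\nu+h^2).$$
Define
$$E_n=\tfrac12|\zeta_n|^2+\frac{\lambda_n}{20}\Big(\frac32b_n-301a_nb_n\Big).$$
The three estimates give
$$E_{n+k}-E_n\ge h^2\Big[\Big(\frac{3k}2-k(k-1)\Big)a-1506a^2+2b^2\Big]-O(\nu+\tau h^2).$$

If $k=2$, the coefficient of $a$ is $1$, and (5.3) gives $ha\ge-O(\nu+h^2)$. If $k=3$, the coefficient is $-3/2$, and the failure of (5.3) gives $ha\le O(\nu+h^2)$. In both cases,
$$E_{n+k}-E_n\ge h^2\big(|a|-1506a^2+2b^2\big)-O(\nu+\tau h^2).$$
For $|\zeta|\le\rho$ the expression in parentheses is at least $|\zeta|^2$. So, for small $\tau$,
$$E_{n+k}-E_n\ge-O(\nu)\qquad\text{whenever }\rho/2\le|\zeta_n|\le\rho.\tag{5.4}$$

*Step 3: the annulus cannot be crossed inwards.* One cycle changes $\zeta$ by $O(\tau)$, and $E_n=\frac12|\zeta_n|^2+O(\tau)$. Suppose some cycle starts with $|\zeta|<\rho/2$. Since $|\zeta_1|=\rho$, there is then a run of consecutive cycles, each starting in the annulus of (5.4), that takes $|\zeta|$ from $\rho-O(\tau)$ to below $\rho/2$. Over this run $E$ falls by at least $3\rho^2/8-O(\tau)$. By (5.4) it falls by at most $O(\tau)$, a contradiction for small $\tau$. Hence $|\zeta_n|\ge\rho/2-O(\tau)\ge\rho/4$ for all $n$. ∎

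Appending a free sixth coordinate on which $A$ acts by multiplication by $1/\tau$ makes $1/L\le\tau$. On that single problem in $\mathbb R^6$, Algorithm 1.2 fails for *every* nonincreasing sequence of steps in $(0,1/L)$. Algorithm 3.2 converges on both problems, with $g(x)=(s^1,s^2,s^3)$ and $Q=\mathbb R^3_+$.

### 5.2 Constraints given only by an oracle

Let $C=\{c\le0\}$, where $c$ is convex and Lipschitz and $c(x^\circ)<0$ for some $x^\circ$. Assume that $VI(C,A)\neq\emptyset$. At a query $z$, an oracle returns $c(z)$ and some $\xi(z)\in\partial c(z)$, and hence the half-space
$$T(z)=\{u:c(z)+\langle\xi(z),u-z\rangle\le0\}.$$

A *method with budget* $\{m_n\}$ is a deterministic procedure that makes at most $m_n$ queries in iteration $n$, at points of its choice. It then selects $\lambda_n>0$ and a closed convex set $C_n$ containing the intersection of all half-spaces received so far, and performs (1.2). It knows $A$ and may have unlimited memory.

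**Theorem 5.2.** *Let $\dim H=\infty$, and let $\{m_n\}$ be a nondecreasing sequence of positive integers.*

1. *If $\sum1/m_n<\infty$, some method with this budget, with each $C_n$ a half-space or $H$, converges weakly to a solution on every such problem, for every constant $\lambda\in(0,1/L)$.*
2. *For every method with this budget and nonincreasing steps, there are such a problem and a starting point for which weak convergence to a solution would force*
$$\sum\lambda_n^2=\infty\qquad\text{and}\qquad\sum\lambda_n^2/m_n<\infty.$$
*So the method fails there if $\{m_n\}$ is bounded, or if its step is constant and $\sum1/m_n=\infty$.*

The proof uses the iteration of Haugazeau (1968) for part 1, and a resisting oracle in the manner of Nemirovski and Yudin (1983) for part 2.

*Proof of part 1.* In iteration $n$ put $u=x_n-\lambda Ax_n$ and $z_1=u$, and define
$$D_k=\{z:\langle u-z_k,z-z_k\rangle\le0\},\qquad z_{k+1}=P_{D_k\cap T(z_k)}u.$$
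By induction, $D_k$ contains $\bigcap_{j<k}T(z_j)\supset C$, and $z_k=P_{D_k}u$. Choose $k\le m_n$ minimizing $c(z_k)$ and take $C_n=D_k$, so that $y_n=z_k$.

Let $\Lambda>0$ be a Lipschitz constant of $c$, and put $\Delta_k=\operatorname{dist}(u,C)^2-\|u-z_k\|^2\ge0$. Since $z_{k+1}\in D_k\cap T(z_k)$,
$$\Delta_k-\Delta_{k+1}\ge\|z_{k+1}-z_k\|^2\ge\big(c(z_k)^+/\Lambda\big)^2.\tag{5.5}$$
Convexity along the segment to $x^\circ$ gives $\operatorname{dist}(z_k,C)\le c(z_k)^+\|z_k-x^\circ\|/|c(x^\circ)|$. Both $\|z_k-x^\circ\|$ and $\operatorname{dist}(u,C)$ are at most $\|u-x^\circ\|$. Therefore
$$\Delta_k\le2\operatorname{dist}(u,C)\operatorname{dist}(z_k,C)\le B\,c(z_k)^+,\qquad B=1+\frac{2\|u-x^\circ\|^2}{|c(x^\circ)|}.$$
Thus $\Delta_{k+1}\le\Delta_k-\Delta_k^2/(B\Lambda)^2$, which implies $\Delta_{k+1}\le(B\Lambda)^2/k$. For $m_n\ge2$ put $j=\lfloor m_n/2\rfloor$ and sum (5.5) over $j<k\le2j$. This gives $c(y_n)^+\le B\Lambda^2/j$.

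Let $p$ be a solution. Slater's condition gives $\eta\ge0$ with $\langle Ap,p-z\rangle\le\eta\,c(z)^+$ for all $z$. By Lemma 2.5 there is $M$ such that, for large $n$,
$$\|x_{n+1}-p\|^2\le\|x_n-p\|^2-(1-\lambda^2L^2)\|x_n-y_n\|^2+\frac M{m_n}\big(1+\|x_n-p\|^2\big).$$
Since $\prod(1+M/m_n)<\infty$, the iterates are bounded. By Lemma 2.4, $\|x_n-p\|$ converges and $x_n-y_n\to0$. Also $c(y_n)^+\to0$, and $\lambda\langle Ax_n,y_n-z\rangle\le\langle x_n-y_n,y_n-z\rangle$ for $z\in C$. By monotonicity and Lemma 2.3, all weak cluster points are solutions. Opial's lemma gives weak convergence.

*Proof of part 2.* Write $H=\mathbb R\times H_0\times\mathbb C$ as a real Hilbert space. Take $A(t,s,\zeta)=(1,0,i\zeta)$ and $x_1=(0,0,1)$. We may assume that the method makes exactly $m_n$ queries in iteration $n$.

At the $j$th query, choose a unit vector $e_j\in H_0$ orthogonal to $e_1,\dots,e_{j-1}$ and to the $H_0$-components of the first $j$ queries. Define
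$$c(t,s,\zeta)=\sup_{l\ge1}\big(\langle e_l,s\rangle+2^{-l}\big)-t.$$
At the $j$th query the terms with $l\ge j$ equal $2^{-l}$, so the supremum is attained at some $l\le j$. The oracle returns the value and the subgradient $(-1,e_l,0)$ for the least such $l$. These answers do not depend on the later vectors, so the construction is consistent.

The function $c$ is convex and Lipschitz and has a Slater point. Since $\langle e_l,s\rangle\to0$, we have $t\ge0$ on $C$. Hence $(0,-\sum2^{-l}e_l,0)$ is a solution, and every solution has $\zeta=0$.

Put $N_n=m_1+\dots+m_n$. A normal vector to $C_n$ defines a functional that is bounded above on the polyhedron formed by the half-spaces received. By Farkas' lemma it is a nonnegative combination of the vectors $(-1,e_l,0)$, $l\le N_n$. Consequently
$$x_{n+1}=\Big(\sum_{l\le N_n}\sigma_{n,l}-\sum_{k\le n}\lambda_k,\ \ -\sum_{l\le N_n}\sigma_{n,l}e_l,\ \ \prod_{k\le n}(1-i\lambda_k-\lambda_k^2)\Big),$$
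where $\sigma_{n,l}\ge0$ is nondecreasing in $n$.

Suppose that $x_n$ converges weakly to a solution. Then $\prod(1-\lambda_k^2+\lambda_k^4)=0$. Every factor is at least $3/4$, so $\sum\lambda_k^2=\infty$.

The iterates are also bounded. Hence $\sigma_l=\lim_n\sigma_{n,l}$ is square summable, and $\sum_{l\le N_n}\sigma_l\ge n\lambda_{n+1}-M$ for some $M$. By Hardy's inequality, the means $\bar\sigma_N=\frac1N\sum_{l\le N}\sigma_l$ satisfy $\sum\bar\sigma_N^2\le4\sum\sigma_l^2$. For $N_n<N\le N_{n+1}$ we have $N\le2nm_{n+1}$, and so
$$\frac{\lambda_{n+1}}{m_{n+1}}\le2\bar\sigma_N+\frac M{nm_{n+1}}.$$
Square this, sum over these $m_{n+1}$ values of $N$, and then sum over $n$. We obtain $\sum\lambda_n^2/m_n<\infty$. ∎

### 5.3 Application to image restoration

Consider minimizing $\frac12\|Dx-v\|^2$ over $x\in\mathbb R^N$ subject to $\|Bx\|_1\le\varrho$, where $D$ is a blurring matrix, $B$ is a discrete gradient and $\varrho>0$. This total-variation ball has corners, and projecting onto it is itself an optimization problem. Take
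$$Ax=D^{\mathsf T}(Dx-v),\qquad g(x)=(Bx,-\varrho),\qquad Q=\{(\pi,\pi_0):\|\pi\|_\infty\le\pi_0\}.$$
The origin is a Slater point. A solution exists because a convex quadratic that is bounded below attains its minimum on a polyhedron. So Theorem 4.5 applies for every $\lambda\in(0,1/\|D\|^2)$, whatever $B$ and $\varrho$ are, and Theorem 4.6 yields the restoration of least norm. An iteration needs only matrix-vector products and two projections onto $Q$, each computable by sorting.

## 6 Conclusion

The convergence question of Censor, Gibali and Reich has a negative answer, even for affine problems and arbitrary nonincreasing steps in Korpelevich's range. Their aim can nevertheless be reached for smooth conic constraints with a constraint qualification. One half-space, weighted by accumulated violations and built at a moving average, gives convergence for every step size in $(0,1/L)$. In infinite dimensions some structure of this kind is needed, because boundedly many subgradients of a general constraint per iteration do not suffice. We have not settled whether they suffice in finite dimensions, and our minimum-norm result uses restarts instead of a single anchored iteration.
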